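# LOSS-INDEPENDENT APPROXIMATION TO BAYES RISK IN COUNTABLE GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks how far the $l_1$ condition in Theorem 2 of Gilliland [4] can be weakened if the strategy is to remain independent of the loss function. The main result is a lower bound for all such strategies when the $l_1$ norm is replaced by a symmetric norm not equivalent to it. We also construct strategies which attain the bound, within a constant factor for the $l_p$ norms and within a factor of order $(\log\log n)^2$ in general.

Our notation follows [4]. Player I picks a move $\epsilon$ from $M=\{1,2,\dots\}$, and player II picks a non-negative loss vector $\sigma$ from a set $N^*$. For a measure $w$ on $M$ we write $w\sigma=\sum_j w_j\sigma_j$, and we identify a move with the unit mass on it. The Bayes envelope is $R(w)=\inf\{w\sigma\mid\sigma\in N^*\}$, and $\sigma(w)$ is a measurable choice of minimizer. The moves $\epsilon_1,\dots,\epsilon_n$ form an arbitrary fixed sequence, and $E_t=\epsilon_1+\dots+\epsilon_t$.

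A *forecasting procedure* is a rule which, given $n$ and $\epsilon_1,\dots,\epsilon_{t-1}$ but not $N^*$, draws a random measure $w_t$. Player II then plays $\sigma(w_t)$ and has regret

$$D_n=\sum_{t=1}^n\mathbb E\,\epsilon_t\sigma(w_t)-R(E_n).$$

We call the procedure *finite* if every $w_t$ has finite mass. The strategy of [4], Section 3, is a forecasting procedure which is not finite, since it adds a uniform random mass to every point of $M$. It gives $|D_n|/n=O(n^{-1/2})$ over all games whose loss vectors lie in the unit ball of $l_1$.

Suppose that they lie in the unit ball of $l_p$, $1\le p<\infty$. We prove that the best uniform bound on $D_n/n$ for finite procedures has exact order

$$(\log n)^{-1-1/p}.\tag{1}$$

For $p>1$, infinite measures do not help. Thus the rate falls from $n^{-1/2}$ to (1) as soon as $p$ exceeds 1, although for $p\le2$ a player who knows $N^*$ still obtains $O(n^{-1/2})$ by gradient descent [12]. When $M$ has $K$ points we find the optimal regret for all $K$ and $n$, up to logarithmic factors. For $p=2$ it is $\min\{n,\ n^{1/2}+K^{1/2}\}$.

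Bayes play against a perturbed empirical distribution originates with Hannan [5]. Its independence of the loss has been studied under the name U-calibration since Kleinberg, Paes Leme, Schneider and Teng [7]. For bounded losses and $K\le n$ moves the optimal regret has order $(Kn)^{1/2}$ [8]; see also [1]. A single procedure comes within a factor of order $K\log n$ of the optimum for each loss [3]. These results give no uniform convergence for infinite $M$.

Dimension-free bounds do follow from calibrated forecasting [2]. The best of them, due to Fishelson and Mohri and described by Tang [11], gives $D_n/n\le C_p/\log n$ for $1<p<\infty$. Tang shows that this order is optimal for calibration on $l_p$ balls. Lower bounds for calibration do not bound the regret from below, and (1) shows that the optimal regret is in fact smaller.

We borrow two devices from that literature. One is a randomly labeled tree whose unrevealed labels detect all later moves ([9], [11], and work of Zou discussed in [11]). The other is the reuse of an old forecast with harmonically distributed lag, as in Fishelson and Mohri. What we add is a game which turns the tree into regret, and a rule which adapts the lag to the data.

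**2. The main result.** Let $\|\cdot\|$ be a *symmetric norm*. By this we mean a norm on finitely supported sequences which is unchanged by permutations and sign changes and equals 1 on a unit coordinate vector. It extends to all sequences by taking the supremum over truncations. Such a norm is monotone in the absolute values of the coordinates and lies between the $l_\infty$ and $l_1$ norms. It does not increase when a block of coordinates is replaced by its average.

Write $\|y\|_*=\sup\{y\sigma\mid\|\sigma\|\le1\}$, let $1_K$ be the vector of $K$ ones, and put $\psi(K)=\|1_K\|_*$. Averaging gives $\psi(K)=K/\|1_K\|$. The function $\psi$ is bounded exactly when the norm is equivalent to that of $l_1$.

A game is *admissible* if it satisfies

(A1) every sequence in $N^*$ has a subsequence converging coordinatewise to a member of $N^*$;

(A3′) $\sigma\ge0$ and $\|\sigma\|\le1$ for all $\sigma\in N^*$.

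Condition (A1) provides a minimizer against each finite measure [4]. For finite measures $w\le w'$, the definition of $R$ gives

$$0\le(w'-w)\sigma(w')\le R(w')-R(w)\le(w'-w)\sigma(w)\le\|w'-w\|_*.\tag{2}$$

Throughout, $n\ge3$. The rate will be expressed by

$$\rho_n=\sup_{\|\sigma\|\le1}\ \frac1{\log n}\sum_{j=1}^n\frac{\sigma_j}{j+\log n}\ \ge\ \frac1{(\log n)(1+\log n)}.\tag{3}$$

We now fix a forecasting procedure and build a game on which its regret is large. Let $J=2^{m-1}\le n$. Consider the $2J-1$ dyadic subintervals of $\{1,\dots,J\}$, whose lengths are $1,2,\dots,2^{m-1}$. Each interval will receive its own element of $M$, called its label. One further element is set aside to be played after time $J$.

Given the labels, player I moves independently at the times $t\le J$. With probability $\frac12$ he plays the label of $\{t\}$. Otherwise he plays the label of one of the $m$ intervals containing $t$, chosen uniformly.

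Let $\beta_1\ge\beta_2\ge\dots\ge0$, with $\beta_1>0$ and $\beta_i=0$ for $i>r$. Assume that the vector listing each $\beta_i$ exactly $m$ times has norm at most 1. For $0\le s\le J$, say that an interval has *rank* $i$ after $s$ if it is the $i$th interval of its length to begin after $s$. Let $f_s$ equal $\beta_i$ on the labels of intervals of rank $i$ after $s$, and zero elsewhere. Then $\|f_s\|\le1$ and $f_J=0$. We claim that, for any labeling,

$$\mathbb E\,\epsilon_tf_s\ge\gamma:=\frac1{4m}\sum_{l=0}^m\beta_{2^l},\qquad 0\le s<t\le J.\tag{4}$$

To see this, take the largest dyadic interval which contains $t$ and begins after $s$, and let its length be $2^k$. It is either the whole range or the right half of an interval beginning at or before $s$. It therefore has rank 1, and for $1\le i\le k$ its subinterval of length $2^{k-i}$ containing $t$ has rank at most $2^{i+1}$. Hence

$$2m\,\mathbb E\,\epsilon_tf_s\ \ge\ \beta_1+\sum_{l=2}^{k+1}\beta_{2^l}+m\beta_{2^{k+1}}\ \ge\ \beta_1+\sum_{l=2}^m\beta_{2^l},$$

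which proves (4) because $\beta_2\le\beta_1$.

For a vector $g\ge0$ with $\|g\|\le1$, the loss vectors

$$\sigma^s=\tfrac12\bigl(f_s+sJ^{-1}g\bigr),\qquad s=0,\dots,J,\tag{5}$$

form an admissible game. We resolve ties in favor of the least $s$. On the event

$$w_tf_{t-1}\le J^{-1}w_tg\tag{6}$$

we have $w_t\sigma^{t-1}\le w_t\sigma^s$ for all $s\ge t$, so player II selects some $s<t$. Given the labels, $\epsilon_t$ is independent of $w_t$. By (4), if (6) has probability at least $\frac12$ for each $t\le J$, then the total expected loss is at least $J\gamma/4$. We arrange this in two cases.

*Case (i): $M$ contains $\{1,\dots,K\}$ and $\psi(K)\ge8mrJ$.* Assign the labels and the spare element by a uniformly random injection into $\{1,\dots,K\}$. Let $U$ be the set of remaining points, so that $|U|\ge K/2$. Let $g$ equal $\psi(K)/K$ on $U$ and zero elsewhere.

The support $T$ of $f_{t-1}$ has at most $mr$ points, and these label intervals beginning at $t$ or later. The past moves involve only intervals beginning before $t$. Thus, given $w_t$ and $T\cup U$, the set $T$ is uniformly distributed among the subsets of $T\cup U$ of its size. With $0/0=0$, it follows that

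$$\mathbb E\bigl[w_t(T)/w_t(T\cup U)\bigr]\le2mr/K.$$

If (6) fails, then $w_t(T)>\psi(K)(KJ)^{-1}w_t(U)$, so the ratio exceeds $\psi(K)/(2KJ)$. By Markov's inequality this has probability at most $4mrJ/\psi(K)\le\frac12$. Also $R(E_n)=0$, since $\sigma^J$ vanishes on every move played. This case places no restriction on the total mass of $w_t$.

*Case (ii): $M$ is infinite and the procedure is finite.* Let $g_j=\delta2^{-j}$ with $\delta=J\gamma/(2n)$. Then $R(E_n)\le E_n\sigma^J\le J\gamma/8$.

We choose the labels recursively. Once the intervals beginning before $t$ are labeled, the law of $w_t$ is fixed. Since $w_t$ is finite, and $w_tg>0$ unless $w_t=0$, there is an integer $K_t$ with

$$\mathbb P\bigl(w_t\{j\mid j>K_t\}>J^{-1}w_tg\bigr)\le\tfrac12 .$$

Give the intervals beginning at $t$ new labels exceeding $K_1,\dots,K_t$. At the end of the construction $f_{t-1}$ is supported beyond $K_t$, so (6) has probability at least $\frac12$.

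In both cases the average regret is at least $J\gamma/8$. Some labeling and some fixed sequence of moves therefore give

$$D_n\ge\frac{J}{32m}\sum_{l=0}^m\beta_{2^l}.\tag{7}$$

A suitable choice of $\beta$ leads to

**THEOREM 1.** *Let $M=\{1,2,\dots\}$, and let a symmetric norm and a forecasting procedure be given. Suppose that the procedure is finite or that the norm is not equivalent to the $l_1$ norm. Then for each $n\ge3$ there are an admissible game with at most $n+1$ actions, a choice of $\sigma(\cdot)$, and a sequence of moves for which*

$$D_n\ge n\rho_n/576.$$

**PROOF.** Let $J=2^{m-1}$ be the largest power of 2 not exceeding $n$. Then $J>n/2$ and $m\le3\log n$. The supremum in (3) is attained by a non-negative, non-increasing $\sigma$ supported on $\{1,\dots,n\}$. Let $\beta_i$ be its average over $(i-1)m<j\le im$, and take $r=n$. Since $(i-1)m+\log n\ge im/3$,

$$\rho_n\log n\le3\sum_{i=1}^n\frac{\beta_i}{i}\le3\sum_{l=0}^m\beta_{2^l}.$$

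The hypothesis puts us in Case (ii), or in Case (i) with $K$ large. Now apply (7). ∎

Combining the theorem with (3), we see that two features of Theorem 2 of [4] are indispensable.

**COROLLARY 1.** *Suppose that a forecasting procedure on $M=\{1,2,\dots\}$ has $D_n/n\le o((\log n)^{-2})$ uniformly over move sequences, choices of $\sigma(\cdot)$, and the games admissible for a symmetric norm. Then the norm is equivalent to the $l_1$ norm, and the procedure uses measures of infinite mass.*

**3. Procedures for countable $M$.** We next construct finite procedures which come close to the bound of Theorem 1. The parameters are numbers $0<\theta\le\frac14$ and $A\ge1$, and a non-decreasing function $h$ with $h(0)=0$. Put

$$L=\lfloor n^\theta\rfloor,\qquad \ell(a,x)=\sum_{a<i\le x}\frac1i,\qquad m=\ell(0,L).$$

Then $\theta\log n\le m\le1+\log n$, and for integers $0\le a<x$,

$$\ell(a,x)\le1+\log\frac{x}{a+1}.\tag{8}$$

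Call the times $(u-1)L<t\le uL$ *day* $u$. Let $c_v(j)$ be the number of appearances of $j$ through day $v$, with $c_v=0$ for $v\le0$. On day $u$ the procedure will use a measure prepared at the end of day $u-x$, for a random *lag* $x\in\{1,\dots,L\}$.

For a time $t$ in day $u$, call the lag $x$ *safe* if

$$h(c_{u-x}(\epsilon_t))\ge ALx.\tag{9}$$

The safe lags are $1,\dots,a_t$ for some $0\le a_t\le L$. The number $a_t$ becomes known once $\epsilon_t$ is seen.

Call $x$ *closed* at time $t$ if, for some integer $0\le a<x$, more than $(2L/m)\ell(a,x)$ of the earlier times $i$ of the same day satisfy $a\le a_i<x$. Otherwise call $x$ *open*. Within a day, a closed lag stays closed.

The sum of $1/x$ over the closed lags is at most $m/2$. This is the covering argument behind Riesz's rising sun lemma [10]. Take the largest closed $x$ with a corresponding $a$, then the largest closed lag not exceeding $a$, and so on. The resulting intervals $(a,x]$ cover the closed lags. The intervals $[a,x)$ are disjoint and a day has at most $L$ times, so $(2L/m)\sum\ell(a,x)\le L$.

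Let $\alpha_t$ be the distribution on the open lags with weights proportional to $1/x$. Thus

$$\alpha_t(x)\le\frac2{mx}.\tag{10}$$

Let $Z_1,Z_2,\dots$ be independent and uniform on $[0,1]$, and let $\zeta_v$ put mass $h(c_v(j))Z_j$ on $j$. At a time $t$ in day $u$, the procedure draws $x$ from $\alpha_t$, independently of the $Z_j$, and issues

$$w_t=W_{u-x},\qquad\text{where}\quad W_v=\zeta_v+\sum_{i\le vL}\alpha_i\{1,\dots,a_i\}\,\epsilon_i .\tag{11}$$

This depends only on past moves and has finite support. For $v\le0$ we have $W_v=0$, and $\sigma(0)$ is arbitrary.

**THEOREM 2.** *For any symmetric norm, the following bounds hold for all admissible games on $M=\{1,2,\dots\}$, all choices of $\sigma(\cdot)$, and all move sequences.*

(a) *Suppose that $\psi(k)\le Bk^{1-\eta}$ for all $k$, where $0<\eta\le1$. Take $\theta=\eta/4$, $A=L$, and $h(c)=L^3$ for $c>0$. Then (11) gives*

$$D_n\le C(B,\eta)\,n\rho_n .$$

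(b) *Take $\theta=\frac14$, $A=m^2$ and $h(c)=c/A$, a choice which does not depend on the norm. Then for $n\ge16$, with an absolute constant $C$,*

$$|D_n|\le Cn\min\Bigl\{\rho_n(\log\log n)^2,\ \ \rho_n+\frac{\log\log n}{\log n}\Bigr\}.$$

**PROOF.** Fix the moves, so that the $\alpha_t$ and $a_t$ are not random. For each $v$, consider the pairs $(t,x)$ with $t$ in day $v+x$ and $x$ open at $t$. Let $z_v$ be the sum of $\alpha_t(x)\epsilon_t$ over those pairs for which $x$ is safe, and let $y_v$ be the sum over the unsafe pairs.

Only the values $1-L\le v\le\lceil n/L\rceil-1$ occur, and there are at most $2n/L$ of them. We have $z_v=0$ for $v\le0$, and $\|z_v\|_1\le2L$ by (10). Moreover,

$$E_n=\sum_v(y_v+z_v),\qquad \sum_t\mathbb E\,\epsilon_t\sigma(w_t)=\sum_v\mathbb E\,(y_v+z_v)\sigma(W_v).$$

The unsafe pairs contribute between 0 and $Y=\sum_v\|y_v\|_*$ to the last sum.

To treat the safe pairs, put $P_v=\zeta_v+\sum_{v'<v}z_{v'}$ and $Q_v=P_v+z_v$. Each of these is obtained from $W_v$ by adding certain non-random terms $\alpha_t(x)\epsilon_t$. In every such term $x$ is safe and the day $u$ of $t$ satisfies $u-x\le v<u$.

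Shifting a uniform variable on $[0,H]$ by $d\ge0$ changes its law by at most $d/H$ in total variation. By (9), each added term therefore changes the law of $W_v$ by at most $\alpha_t(x)/(ALx)$. A given pair occurs for at most $x$ values of $v$. So the distances between the laws of $W_v$ and $P_v$ sum to at most $n/(AL)$, and the same holds for $Q_v$.

By (2), the difference $R(Q_v)-R(P_v)$ lies between $z_v\sigma(Q_v)$ and $z_v\sigma(P_v)$. Since $0\le z_v\sigma\le2L$, we obtain

$$\Bigl|\sum_v\mathbb E\,z_v\sigma(W_v)-S\Bigr|\le\frac{2n}A,\qquad S=\sum_{v\ge1}\mathbb E\,[R(Q_v)-R(P_v)].$$

Now $Q_0=0$ and $P_v-Q_{v-1}=\zeta_v-\zeta_{v-1}\ge0$. Apply $h$ to $E_n$ coordinatewise. Telescoping and (2) give

$$R\Bigl(\sum_vz_v\Bigr)-\|h(E_n)\|_1\le S\le R(E_n)+\|h(E_n)\|_* .$$

Also $R(\sum_vz_v)\ge R(E_n)-Y$. Altogether,

$$-Y-\frac{2n}A-\|h(E_n)\|_1\ \le\ D_n\ \le\ Y+\frac{2n}A+\|h(E_n)\|_* .\tag{12}$$

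We shall estimate $Y$ with the following fact.

**LEMMA.** *Let $y\ge0$ be supported on at most $n$ points, and let $b_0,b\ge0$. If*

$$y(T)\le b_0+\frac bm\log\Bigl(1+\frac{|T|}m\Bigr)$$

*for every finite $T\subset M$, then $\|y\|_*\le b_0+2\theta^{-2}b\rho_n$.*

**PROOF.** Since $m\ge\theta\log n$ and the logarithm is concave,

$$\log\Bigl(1+\frac km\Bigr)\le\frac2\theta\log\Bigl(1+\frac k{1+\log n}\Bigr)\le\frac2\theta\sum_{j=1}^k\frac1{j+\log n}.$$

In bounding $y\sigma$ we may take both vectors non-negative and non-increasing. The partial sums of $y$ are then at most $b_0+2b(\theta^2\log n)^{-1}\sum_{j\le k}(j+\log n)^{-1}$. Sum by parts over $j\le n$ and use $\sigma_1\le1$. ∎

We continue with the theorem. For each $v$ and $x$, delete from $y_v$ the term, if any, belonging to the last time of day $v+x$ at which $x$ is open. By (10) this removes mass at most 2 from $y_v$, and so changes $Y$ by at most $4n/L$. Since $x$ was still open at that last time, the remaining pairs satisfy, for each $v$, $x$ and $a<x$,

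$$\#\{t\mid(t,x)\text{ remains in }y_v,\ a_t\ge a\}\le\frac{2L}m\,\ell(a,x).\tag{13}$$

Let $l\ge0$. Applying (13) with the least $a$ for which $\ell(a,x)\le l$, and summing over $x$ by (10), we find that

$$\text{the remaining pairs with }\ell(a_t,x)\le l\text{ carry mass at most }4Ll/m\text{ in }y_v.\tag{14}$$

Below, $y_v'$ denotes what is left of $y_v$ after all deletions, and $C$ denotes absolute constants.

*Part (a).* Here a lag is safe exactly when the move had appeared by the end of the day referred to. So a move $j$ occurs in $y_v$ only if it first appears on some day $v+k$ with $k\ge1$. Its pairs then have $x\ge k$ and $a_t=x-k$. Write $\ell_x=\ell(x-k,x)$. We claim that

$$\sum_{x\ge k}x^{-1}\ell_xe^{\ell_x/2}\le C.\tag{15}$$

For $x\ge2k$ we have $\ell_x\le2k/x\le1$, and $\sum_{x\ge2k}2k/x^2\le2$. For $x=k+i-1$ with $1\le i\le k$, inequality (8) gives $\ell_xe^{\ell_x/2}\le C(k/i)^{3/4}$, and $k^{-1}\sum_{i\le k}(k/i)^{3/4}\le4$. This proves (15).

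By (10), (13) and (15), the pairs of $j$ with $\ell_x>l$ carry mass at most

$$\frac{4L}{m^2}\sum_{x:\ \ell_x>l}\frac{\ell_x}x\le\frac{CL}{m^2}e^{-l/2}.$$

With (14) this gives $y'_v(T)\le4Ll/m+CL|T|m^{-2}e^{-l/2}$. Choose $l=2\log(1+|T|/m)$ and use $s/(1+s)\le\log(1+s)$ to get

$$y'_v(T)\le\frac{CL}m\log\Bigl(1+\frac{|T|}m\Bigr).$$

The lemma now yields $Y\le C\theta^{-2}n\rho_n+4n/L$. Also $\|h(E_n)\|_*\le L^3\psi(n)\le Bn^{1-\theta}$. By (12),

$$D_n\le C\theta^{-2}n\rho_n+(B+12)n^{1-\theta},$$

and (3) shows that the second term can be absorbed in the first.

*Part (b).* For each move $j$, let $F$ be its total number of appearances, and delete also the pairs belonging to its first $\lfloor F/A\rfloor$ appearances. This changes $Y$ by at most $n/A$ in all.

Consider a remaining pair $(t,x)$ of $j$. The lag $a_t+1$ is unsafe, so $j$ has appeared fewer than $(A^2+1)L(a_t+1)$ times through time $t$. It has also appeared more than $F/A$ times. Hence

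$$a_t+1>\xi:=\frac F{2A^3L}.\tag{16}$$

Each appearance of $j$ enters $y_v$ at most once. By (10), for any $X>0$, its pairs with $x>X\xi$ carry mass at most

$$\frac{2F}{mX\xi}=\frac{4A^3L}{mX}.\tag{17}$$

If $\ell(a_t,x)>l$, then $x>e^{l-1}\xi$ by (8) and (16). Put $\omega=1+\log(A^3m)=1+7\log m$. For non-empty $T$, combine (14) and (17) with $l=\log(A^3|T|)$ to obtain

$$y'_v(T)\le\frac{4L}m(l+e)\le\frac{CL}m\Bigl[\omega+\log\Bigl(1+\frac{|T|}m\Bigr)\Bigr].\tag{18}$$

For small sets we need a second estimate. Take $X=A^3m$ in (17), so that the pairs of $j$ with $x>X\xi$ carry mass at most $4L/m^2$. Let $a$ be the least $a_t$ among the remaining pairs of $j$. By (8) and (16), $\ell(a,x)\le\omega$ whenever $a<x\le X\xi$. So (10) and (13) bound the mass of its other pairs by

$$\sum_{a<x\le X\xi}\frac2{mx}\cdot\frac{2L\omega}m\le\frac{4L\omega^2}{m^2}.$$

Thus $y'_v(T)\le8L\omega^2|T|/m^2$. Using this for $|T|\le m$ and (18) for $|T|>m$, we get

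$$y'_v(T)\le\frac{CL\omega^2}m\log\Bigl(1+\frac{|T|}m\Bigr).\tag{19}$$

The lemma, applied to (19) and to (18), gives

$$Y\le Cn\min\{\omega^2\rho_n,\ \rho_n+\omega/m\}+4n/L+n/A.$$

Finally, $\|h(E_n)\|_*\le\|h(E_n)\|_1=n/A$, and both $1/A$ and $1/L$ are at most $C\rho_n$ by (3). Since $\omega\le C\log\log n$, part (b) follows from (12). ∎

We can now say exactly which symmetric norms may replace the $l_1$ norm if only convergence is required.

**COROLLARY 2.** *Let $M=\{1,2,\dots\}$. There is a forecasting procedure with $|D_n|/n\to0$, uniformly over admissible games, choices of $\sigma(\cdot)$ and move sequences, if and only if $\|1_K\|\to\infty$.*

**PROOF.** A non-negative, non-increasing $\sigma$ of norm at most 1 has $\sigma_j\le1/\|1_j\|$. So $\|1_K\|\to\infty$ implies $\rho_n\to0$, and Theorem 2(b) applies. If $\|1_K\|$ is bounded, the choice $\sigma=1_n/\|1_n\|$ keeps $\rho_n$ away from zero. In that case $\psi$ is unbounded, and Theorem 1 applies. ∎

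**EXAMPLE.** Take the $l_p$ norm, $1\le p<\infty$. Then $\psi(k)=k^{1-1/p}$, so Theorem 2(a) applies with $\eta=1/p$. The dual norm of the vector $((j+\log n)^{-1})_{j\le n}$ has order $(\log n)^{-1/p}$. Hence

$$c_p\,\frac n{(\log n)^{1+1/p}}\ \le\ \inf\sup D_n\ \le\ C_p\,\frac n{(\log n)^{1+1/p}},$$

where the infimum is over finite procedures and the supremum is over admissible games, choices of $\sigma(\cdot)$ and move sequences. This proves (1). For $p>1$ the lower bound covers all forecasting procedures. For $p=1$, the infinite mass used in [4] makes the difference between the rates $(\log n)^{-2}$ and $n^{-1/2}$.

**4. Games with finite $M$.** Let $M=\{1,\dots,K\}$ with $K\ge2$. We ask how large $K$ must be before ignorance of the game becomes costly. Let $V(n,K)$ be the value of $\inf\sup D_n$ as just defined, and put

$$\Lambda=\max\Bigl\{\|(c_1^{1/2},\dots,c_K^{1/2})\|_*\ \Bigm|\ c_j\ge0\text{ integers},\ \sum c_j=n\Bigr\}.$$

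The procedure gives each move its own perturbation scale, which grows with the count of that move. Count-dependent perturbations appear in [1] and [3], and the multiplicative comparison of exponential densities comes from Kalai and Vempala [6]. Here the growth of the scale is used to cancel the cost of not knowing the current move.

Let $\lambda=\log n$. Let the $Z_j$ now be independent, with density $\phi(z)$ proportional to $e^{-|z-2\lambda|}$ on $[\lambda,3\lambda]$. Define $h_0=18$ and $h_{c+1}=h_c+6/(\lambda h_c)$. If $j$ has appeared $c$ times before time $t$, set

$$w_t\{j\}=c+h_cZ_j.\tag{20}$$

**THEOREM 3.** *There are absolute constants $c_0,C>0$ such that, for every symmetric norm, $K\ge2$ and $n\ge3$,*

$$c_0\Bigl[\Lambda+\frac{\min\{n,\psi(K)\}}{(\log n)^3}\Bigr]\le V(n,K)\le C\bigl[\Lambda(\log n)^{1/2}+\psi(K)\log n\bigr].$$

*The upper bound is attained by (20). Some admissible game forces regret at least $\Lambda/12$ even on a player who knows it.*

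**PROOF.** Suppose that $\epsilon_t=j$ has appeared $c$ times before. Write $h=h_c$ and $\delta=\delta_t=6/(\lambda h)$. Then $w_{t+1}-w_t=(1+\delta Z_j)\epsilon_t$, so (2) gives

$$\sum_t(1+\delta_tZ_{\epsilon_t})\,\epsilon_t\sigma(w_{t+1})\le R(w_{n+1})\le R(E_n)+\|w_{n+1}-E_n\|_* .\tag{21}$$

Since $h_{c+1}^2\le h_c^2+13/\lambda$, we have $h_c\le18+(13c/\lambda)^{1/2}$. The last norm is therefore at most $54\lambda\psi(K)+11\lambda^{1/2}\Lambda$.

Hold fixed all coordinates of the forecast except the $j$th, and let $F\in[0,1]$ be the loss at $j$ as a function of that coordinate. In the integral $\mathbb EF(c+hZ_j)$ substitute

$$c+hz=c+1+(h+\delta)z',\qquad\text{that is,}\quad z=z'+(1+\delta z')/h .$$

For $z'\in[\lambda,3\lambda]$ we have $6/h\le\delta z'\le1$, and so $0\le z-z'\le2/h$. The corresponding values of $z$ cover $[\lambda+1,3\lambda]$, and

$$\phi(z)\frac{dz}{dz'}\le\phi(z')e^{2/h}(1+\delta/h)\le\phi(z')e^{3/h}\le\phi(z')(1+\delta z').$$

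Since $\mathbb P(Z_j<\lambda+1)\le e^{1-\lambda}=e/n$, it follows that

$$\mathbb E\,\epsilon_t\sigma(w_t)\le\mathbb E\,(1+\delta Z_j)\,\epsilon_t\sigma(w_{t+1})+e/n .$$

Summing over $t$ and using (21) proves the upper bound.

For the lower bound, choose non-negative, non-increasing vectors $c$ and $\sigma$, with $c$ as in the definition of $\Lambda$ and $\|\sigma\|\le1$, such that $\sum_j\sigma_jc_j^{1/2}=\Lambda$. Let an action select one point from each pair $\{2i-1,2i\}$, $i\le K/2$, and lose $\sigma_{2i-1}$ at that point and nothing elsewhere. This game is admissible.

Let the moves be independent, with probability $\pi_i\ge c_{2i-1}/(2n)$ on each point of the $i$th pair, where $\sum\pi_i=\frac12$. All actions have the same expected loss. Every player therefore has mean regret $\frac12\sum_i\sigma_{2i-1}\mathbb E|S_i|$, where $S_i$ is the difference of the two counts in pair $i$.

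Put $s_i=\mathbb ES_i^2=2n\pi_i\ge c_{2i-1}$. If $c_{2i-1}\ge1$, then $\mathbb ES_i^4\le s_i+3s_i^2\le4s_i^2$, and Hölder's inequality gives $\mathbb E|S_i|\ge s_i^{1/2}/2$. So the mean regret is at least

$$\frac14\sum_{i\le K/2}\sigma_{2i-1}c_{2i-1}^{1/2}\ge\frac\Lambda{12}.$$

If $\psi(K)<24\log n$, this already proves the stated lower bound. Otherwise let $J=2^{m-1}$ be the largest power of 2 not exceeding $\min\{n,\psi(K)/(24\log n)\}$. Case (i) of Section 2 applies with $r=1$ and $\beta_1=1/m$, and (7) gives $V(n,K)\ge J/(32m^2)$. Averaging the two lower bounds completes the proof. ∎

Since $V(n,K)\le n$, the theorem shows that $V(n,K)$ equals $\min\{n,\Lambda+\psi(K)\}$ up to logarithmic factors. For the $l_p$ norm this quantity has order

$$\min\bigl\{n,\ \ n^{1/2}+n^{1/2}K^{1/2-1/p}+K^{1-1/p}\bigr\}.$$

For $p=2$, the bounds of [4] and [8] both have order $(nK)^{1/2}$. Up to logarithmic factors, the optimal regret instead stays at $n^{1/2}$ until $K$ reaches $n$, and then grows as $K^{1/2}$ until $K$ reaches $n^2$.

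**5. Concluding remarks.** Theorem 1 does not depend on unfavorable tie-breaking, provided that the forecasts are non-zero bounded sequences. Replace $\sigma^s$ in (5) by $(1-\delta)\sigma^s+\delta sJ^{-1}(2^{-j})_{j\ge1}$. For each such forecast, the least minimizing index of the old game is the unique minimizing index of the new one when $\delta$ is small. By bounded convergence, the theorem then holds for every choice of $\sigma(\cdot)$, with any constant smaller than $1/576$.

Our procedures are told $n$, whereas those of [4] are not. For the one-sided rate (1) this is inessential. The proof of Theorem 2(a) gives the same bound if play stops before time $n$, and $R$ is superadditive. Restarting on blocks of doubling length therefore preserves the rate.

Two gaps remain. The factor $(\log\log n)^2$ in Theorem 2(b) disappears when $\rho_n$ is at least of order $\log\log n/\log n$, and part (a) removes it for the one-sided regret when $\psi(k)=O(k^{1-\eta})$. We do not know whether some such factor is needed otherwise, even for $|D_n|$ under the $l_2$ norm. We have also not determined the logarithmic factors in Theorem 3.
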